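# A Short Proof of the Convergence Rate of an Adaptive Levenberg–Marquardt Method under the Hölderian Local Error Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han and Rui gave convergence orders for a non-monotone adaptive Levenberg–Marquardt (LM) method. They assume a Hölderian local error bound of exponent $\gamma$, a Jacobian that is Hölder continuous with exponent $v$, and iterates that stay near a solution and approach the solution set. We give a short, self-contained proof of these orders under the same assumptions. The key observation is that, when $\gamma(1+v)>1$, the nonzero singular values of the Jacobian at nearby solutions are bounded away from zero. Together with one resolvent identity, this replaces the constant rank theorem, matrix perturbation theory and block estimates of the original proof. It also shows that, when $\gamma(1+v)>1$, the theorems hold with $\gamma$ replaced by $1$.

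**Keywords:** Levenberg–Marquardt method; nonlinear equations; Hölderian local error bound; convergence rate

## 1. Introduction

Consider the system

$$F(x)=0,$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$ and a nonempty zero set $X^*$. We write $\|\cdot\|$ for the 2-norm, $N(x^*,b)$ for the closed ball of radius $b$ about $x^*$, and $\rho(x)=\operatorname{dist}(x,X^*)$. At an iterate $x_k$, with $F_k=F(x_k)$ and $J_k=J(x_k)$, the LM method chooses $\lambda_k>0$ and solves

$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k. \tag{1}$$

For a Lipschitz Jacobian and $\lambda_k=\|F_k\|^2$, Yamashita and Fukushima [1] obtained local quadratic convergence from the error bound $c\rho(x)\le\|F(x)\|$. Fan and Yuan [2] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$, and Fan [3] added a factor controlled by a trust region test. Ahookhosh et al. [4] and Wang and Fan [5] worked with the weaker bound $c\rho(x)\le\|F(x)\|^\gamma$ and a $v$-Hölder Jacobian.

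In this last setting, Han and Rui [6] studied the algorithm recalled in Section 2, for iterates that stay near a solution and approach $X^*$. Their main result [6, Theorems 2 and 3] is that $\rho(x_k)$ converges with order

$$q=\min\Big\{\gamma(1+\delta),\ \gamma(1+v),\ \gamma(1+v)\Big(1+v-\frac{\delta}{2\gamma}\Big)\Big\}, \tag{2}$$

and that $x_k$ converges to a solution with this order if $v>1/\gamma-1$ and $1/\gamma-1<\delta\le2\gamma v$.

Their proof follows [5]. It takes the rank of $J$ to be constant on the nearby solutions, citing a theorem of Behling and Iusem [7] that concerns $\gamma=1$. It then splits two singular value decompositions into blocks, compares them by perturbation theory, and imports estimates from [5] for the blocks of $F_k$ and for the predicted reduction. The arguments of [4] avoid these decompositions but do not reach (2) in general. Proposition 3 there has $\gamma(1+\delta/2)$ in place of $\gamma(1+\delta)$, and the order in Proposition 4 is at most $\gamma(1+v)/(2-\gamma)$.

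We obtain the full order (2) from Taylor's formula and elementary linear algebra. The case $q\le1$ follows quickly from the minimizing property of $d_k$. For $q>1$, we apply the error bound at a single test point to bound the nonzero singular values of $J$ from below at nearby solutions (Lemma 1). This gives $F_k=J_kJ_k^Tu_k+e_k$ with $u_k$ and $e_k$ small, and then

$$\|F_k+J_kd_k\|\le\lambda_k\|u_k\|+\|e_k\|$$

yields the rate.

The closest precedents for Lemma 1 are [7], for $\gamma=1$, and [4, Proposition 1], which finds the threshold $\gamma(1+v)=1$ at an isolated solution. Rebjock and Boumal [8] prove a related bound on the nonzero eigenvalues of a Hessian under the Polyak–Łojasiewicz inequality. We know of no earlier statement of the lemma for non-isolated solutions with $\gamma<1$. The other devices are known. The comparisons in Lemma 2 come from [1,3] and are also used in [6]. The representation of $F_k$ is modelled on the source conditions of Tikhonov regularization [9], and the summation in Theorem 3 is standard (see, e.g., [10]).

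Section 2 states the algorithm and, for completeness, proves its global convergence directly. Section 3, which does not use that result, proves the rate theorems and a sharper corollary. Section 4 gives two examples, and Section 5 concludes. Theorems 1–3 are numbered as in [6].

## 2. The Adaptive LM Algorithm and Its Global Convergence

**Algorithm 1** (the ALLM algorithm of [6]). Fix $x_0\in\mathbb R^n$, an integer $N_0\ge1$, and constants $\mu_0>m>0$, $0<p_0\le p_1\le p_2<1$, $\theta\in[0,1]$ and $\delta>0$. For $k=0,1,\dots$, do the following.

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise solve (1) with

$$\lambda_k=\mu_k\Big(\theta\frac{\|F_k\|^\delta}{1+\|F_k\|^\delta}+(1-\theta)\min\{\|F_k\|^\delta,\|F_k\|^{-\delta}\}\Big).$$

*Step 2.* Put $\ell_k=F_k+J_kd_k$ and $W_k=\max_{0\le j\le\min\{k,N_0\}}\|F_{k-j}\|^2$, and compute

$$Pred_k=\|F_k\|^2-\|\ell_k\|^2,\qquad \hat r_k=\frac{W_k-\|F(x_k+d_k)\|^2}{Pred_k}.$$

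*Step 3.* If $\hat r_k\ge p_0$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* Let $\mu_{k+1}$ be $4\mu_k$ if $\hat r_k<p_1$, $\mu_k$ if $p_1\le\hat r_k\le p_2$, and $\max\{\mu_k/4,m\}$ if $\hat r_k>p_2$.

In [6], $\delta\in[1,2]$; we do not need this restriction. Since the results are asymptotic, we have set the stopping tolerance to zero, and we consider infinite runs. Thus $F_k\ne0$, $d_k\ne0$ and $\mu_k\ge m$ for every $k$.

By (1), $d_k$ minimizes

$$\varphi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2.$$

From $\varphi_k(d_k)\le\varphi_k(0)$ and $W_k\ge\|F_k\|^2$ we get

$$Pred_k\ge\lambda_k\|d_k\|^2>0,\qquad \hat r_k\ge1-\frac{\|F(x_k+d_k)\|^2-\|\ell_k\|^2}{Pred_k}. \tag{3}$$

We call $J$ *$v$-Hölder* on a convex set, where $v\in(0,1]$, if $\|J(y)-J(x)\|\le L\|y-x\|^v$ on that set for some $L>0$. Integration along a segment then gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^{1+v}. \tag{4}$$

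**Assumption 1.** *On $\mathbb R^n$, $J$ is $v$-Hölder and $\|J(x)\|\le\kappa$ for a constant $\kappa$.*

**Theorem 1.** *If Assumption 1 holds, then $\liminf_{k\to\infty}\|J_k^TF_k\|=0$.*

**Proof.** Suppose instead that $\|J_k^TF_k\|\ge\epsilon>0$ for all $k$. Since $\|F_{k+1}\|^2\le W_k$, the sequence $W_k$ is nonincreasing. Hence $\epsilon/\kappa\le\|F_k\|\le\|F_0\|$, and $\lambda_k/\mu_k$ lies between two positive constants. By (1),

$$\frac{\epsilon}{\kappa^2+\lambda_k}\le\|d_k\|\le\frac{\kappa\|F_0\|}{\lambda_k}.$$

As $\mu_k\ge m$, (3) and (4) give constants $c_1,c_2>0$ such that $Pred_k\ge c_1/\mu_k$ and

$$\|F(x_k+d_k)\|^2-\|\ell_k\|^2\le2L\|F_0\|\|d_k\|^{1+v}+L^2\|d_k\|^{2+2v}\le c_2\mu_k^{-1-v}.$$

Thus $\hat r_k\ge1-(c_2/c_1)\mu_k^{-v}$. So $\mu_k$ can increase only when it is below a fixed threshold, and $\mu_k\le M$ for some $M$.

Choose an integer $T$ with $4^Tm>M$. Each rejection multiplies $\mu_k$ by $4$, so any $T$ consecutive steps include an accepted one. For $j\ge k+T$, we therefore have $x_j=x_{i+1}$ for some accepted step $i\ge k$, and

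$$\|F_j\|^2\le W_i-p_0Pred_i\le W_k-p_0c_1/M.$$

Hence $W_{k+T+N_0}\le W_k-p_0c_1/M$ for every $k$, which contradicts $W_k\ge0$. □

## 3. Convergence Rate

The following assumption collects the hypotheses of [6, Section 3].

**Assumption 2.** *There are $x^*\in X^*$, $b\in(0,1)$, $c>0$ and $\gamma,v\in(0,1]$ such that:*

(a) *$F$ satisfies the error bound*

$$c\rho(x)\le\|F(x)\|^\gamma\qquad\text{for all }x\in N(x^*,b); \tag{5}$$

(b) *$J$ is $v$-Hölder on $N(x^*,b)$, with constant $L$;*

(c) *$x_k\in N(x^*,b/4)$ for all large $k$, and $\rho_k:=\rho(x_k)\to0$.*

Throughout this section $k$ is large, and the constants in $O(\cdot)$ do not depend on $k$. We write $\bar x$ for a point of $X^*$ nearest to $x$. Then $\bar x_k\in N(x^*,b/2)$, and $\|F_k\|=O(\rho_k)$ because $J$ is bounded on $N(x^*,b)$. In particular $\|F_k\|\le1$, so

$$\tfrac m2\|F_k\|^\delta\le\lambda_k\le\mu_k\|F_k\|^\delta. \tag{6}$$

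**Lemma 1.** *Let Assumption 2(a),(b) hold with $\gamma(1+v)>1$. There is $\sigma_0>0$ such that, for all $z\in X^*\cap N(x^*,b/2)$, every nonzero singular value of $J(z)$ is at least $\sigma_0$.*

**Proof.** Let $\sigma>0$ be a singular value of $A=J(z)$, and take unit vectors $w,y$ with $Aw=\sigma y$ and $A^Ty=\sigma w$. Define $\tau>0$ by $\sigma=8L\tau^v$. It suffices to bound $\tau$ from below, so we may assume $\tau\le b/4$.

Put $x=z+\tau w$. Then $\|\bar x-z\|\le2\tau$, so $x,\bar x\in N(x^*,b)$. Since $F(\bar x)=F(z)=0$, (4) gives

$$w^T(\bar x-z)=\frac{y^TA(\bar x-z)}{\sigma}\le\frac{L(2\tau)^{1+v}}{8L\tau^v}\le\frac\tau2.$$

Hence $\rho(x)\ge w^T(x-\bar x)\ge\tau/2$. Also by (4), $\|F(x)\|\le\sigma\tau+L\tau^{1+v}=9L\tau^{1+v}$. Now (5) yields

$$c/2\le(9L)^\gamma\,\tau^{\gamma(1+v)-1}.$$

The exponent of $\tau$ is positive, so $\tau$ has a positive lower bound independent of $z$ and $\sigma$. □

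To estimate the step, put

$$\alpha=\min\Big\{1,\ 1+v-\frac\delta{2\gamma}\Big\},\qquad D_k=\max\{\rho_k,\|d_k\|\},\qquad t_k=\frac{\|d_k\|}{D_k}\in(0,1].$$

In this notation, (2) reads $q=\gamma\min\{1+\delta,(1+v)\alpha\}$.

**Lemma 2.** *If Assumption 2 holds, then $D_k=O(\rho_k^\alpha)$ and*

$$\|\ell_k\|\le(1-t_k)\|F_k\|+Lt_kD_k^{1+v}. \tag{7}$$

**Proof.** Let $s=\bar x_k-x_k$, so that $\|F_k+J_ks\|\le L\rho_k^{1+v}$ by (4). By (5) and (6), $\lambda_k\ge\frac m2(c\rho_k)^{\delta/\gamma}$. Therefore

$$\|d_k\|^2\le\frac{\varphi_k(s)}{\lambda_k}\le\rho_k^2+\frac{L^2\rho_k^{2+2v}}{\lambda_k}=O(\rho_k^{2\alpha}),$$

which proves the first claim. Next, $\|t_ks\|\le\|d_k\|$ and $\varphi_k(d_k)\le\varphi_k(t_ks)$. Hence

$$\|\ell_k\|\le\|F_k+t_kJ_ks\|\le(1-t_k)\|F_k\|+t_k\|F_k+J_ks\|,$$

and (7) follows. □

**Theorem 2.** *If Assumption 2 holds, then $\rho_{k+1}=O(\rho_k^q)$, with $q$ given by (2).*

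**Proof.** The claim is trivial if $q\le0$, so let $q>0$. Then $\alpha>0$ and $D_k\to0$. Thus $x_k+d_k\in N(x^*,b)$, and (4) gives

$$\|F(x_k+d_k)\|\le\|\ell_k\|+Lt_kD_k^{1+v}. \tag{8}$$

*Case 1: $q\le1$.* If the step is rejected or $\|d_k\|\le\rho_k$, then $\rho_{k+1}\le2\rho_k\le2\rho_k^q$. Otherwise the step is accepted and $t_k=1$. Then (7) and (8) give $\|F_{k+1}\|\le2LD_k^{1+v}=O(\rho_k^{(1+v)\alpha})$, and (5) proves the claim.

*Case 2: $q>1$.* We first show that the steps are accepted. Since $(1+v)\alpha>1/\gamma$, Lemma 2 and (5) give

$$\eta_k:=LD_k^{1+v}/\|F_k\|\to0.$$

Once $\eta_k\le1/2$, (7) gives $\|\ell_k\|\le(1-t_k/2)\|F_k\|$. Using this and (8), we obtain

$$Pred_k\ge\tfrac12t_k\|F_k\|^2,\qquad \|F(x_k+d_k)\|^2-\|\ell_k\|^2\le3t_k\eta_k\|F_k\|^2.$$

By (3), $\hat r_k\ge1-6\eta_k>p_2$ for large $k$. From then on every step is accepted and $\mu_k$ does not increase. By (6), $\lambda_k=O(\rho_k^\delta)$.

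Next we estimate $\ell_k$. Lemma 1 applies to $A=J(\bar x_k)$, because $\gamma(1+v)\ge q>1$. So the orthogonal projection of $x_k-\bar x_k$ onto $(\ker A)^\perp$ can be written as $A^Tu_k$ with $\|u_k\|\le\rho_k/\sigma_0$. Then $A(x_k-\bar x_k)=AA^Tu_k$. Since $\|J_kJ_k^T-AA^T\|=O(\rho_k^v)$, (4) gives

$$F_k=J_kJ_k^Tu_k+e_k,\qquad\|e_k\|=O(\rho_k^{1+v}).$$

Equation (1) says that $J_k^T\ell_k=-\lambda_kd_k$, whence $(J_kJ_k^T+\lambda_kI)\ell_k=\lambda_kF_k$. With $H=J_kJ_k^T$, this becomes

$$\ell_k=\lambda_k(H+\lambda_kI)^{-1}Hu_k+\lambda_k(H+\lambda_kI)^{-1}e_k.$$

As $H$ is positive semidefinite, both $(H+\lambda_kI)^{-1}H$ and $\lambda_k(H+\lambda_kI)^{-1}$ have norm at most $1$. Therefore

$$\|\ell_k\|\le\lambda_k\|u_k\|+\|e_k\|=O(\rho_k^{1+\delta}+\rho_k^{1+v}).$$

By (8) and Lemma 2, $\|F_{k+1}\|=O(\rho_k^{1+\delta}+\rho_k^{(1+v)\alpha})=O(\rho_k^{q/\gamma})$. Applying (5) at $x_{k+1}$ finishes the proof. □

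**Theorem 3.** *Let Assumption 2 hold with $v>1/\gamma-1$ and $1/\gamma-1<\delta\le2\gamma v$. Then $q=\min\{\gamma(1+\delta),\gamma(1+v)\}>1$, the iterates converge to some $\hat x\in X^*$, and*

$$\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^q),\qquad\|d_{k+1}\|=O(\|d_k\|^q).$$

**Proof.** The hypotheses give $\alpha=1$ and the stated value of $q>1$. By Lemma 2 and Theorem 2, for large $k$ we have $\|d_k\|\le C\rho_k$, with $C$ constant, and $\rho_{k+1}\le\rho_k/2$. Hence $\sum_k\|d_k\|<\infty$, and $x_k$ has a limit $\hat x\in X^*$ with

$$\rho_k\le\|x_k-\hat x\|\le\sum_{j\ge k}\|d_j\|\le2C\rho_k.$$

Also $\rho_k/2\le\rho_k-\rho_{k+1}\le\|d_k\|\le C\rho_k$. So both $\|x_k-\hat x\|$ and $\|d_k\|$ lie between positive constant multiples of $\rho_k$, and Theorem 2 gives both estimates. □

**Remark 1.** Theorems 2 and 3 of [6] each have a second clause, which asserts order $\gamma$ when $\|F_k\|>1$. Since $F_k\to0$, only finitely many indices are concerned. At these indices $\rho_k$ and $\|d_k\|$ are positive, so the corresponding estimates $\rho_{k+1}\le C\rho_k^\gamma$ and $\|d_{k+1}\|\le C\|d_k\|^\gamma$ hold for a large enough $C$.

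This completes the proof of the rate theorems of [6]. Lemma 1 also gives a sharper result.

**Corollary 1.** *Let Assumption 2 hold with $\gamma(1+v)>1$. Then $\|F(x)\|\ge\frac12\sigma_0\rho(x)$ for all $x\in N(x^*,b/4)$ with $\rho(x)$ sufficiently small. Theorems 2 and 3 hold with $\gamma$ replaced by $1$, both in the orders and in the conditions on $v$ and $\delta$. In particular, if $\delta\le2v$, then $x_k$ converges to a solution with order $\min\{1+\delta,1+v\}$.*

**Proof.** Write $\rho=\rho(x)$ and $x-\bar x=a+h$, where $h\in\ker J(\bar x)$ and $a\perp\ker J(\bar x)$. Then $\|h\|\le\rho$, so $\bar x+h\in N(x^*,b)$, and $\|F(\bar x+h)\|\le L\rho^{1+v}$ by (4). By (5),

$$\rho\le\|a\|+\operatorname{dist}(\bar x+h,X^*)\le\|a\|+c^{-1}L^\gamma\rho^{\gamma(1+v)}.$$

Lemma 1 and (4) now give, uniformly in $x$ as $\rho\to0$,

$$\|F(x)\|\ge\sigma_0\|a\|-L\rho^{1+v}\ge\sigma_0\rho-o(\rho).$$

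This proves the first claim. The proofs of Lemma 2 and Theorems 2 and 3 use (5) only at iterates of large index and through the conclusion of Lemma 1. They therefore apply with $\gamma=1$ and $c=\sigma_0/2$. □

## 4. Examples

**Example 1.** Let Assumption 2 hold with $v=\delta=1$ and $\gamma=3/5$. The exponents in Propositions 3 and 4 of [4] are at most $9/10$ and $6/7$, so neither gives superlinear convergence. Theorem 3 gives the order $6/5$ stated in [6], and Corollary 1 improves it to $2$. More generally, under Assumption 2 the convergence is quadratic whenever $v=1$, $\gamma>1/2$ and $\delta\in[1,2]$.

**Example 2.** Let $F(\xi_1,\xi_2)=(\xi_1\xi_2,0)^T$ and $x^*=0$. Then

$$\rho(\xi)=\min\{|\xi_1|,|\xi_2|\}\le\|F(\xi)\|^{1/2},$$

so Assumption 2(a),(b) holds with $\gamma=1/2$ and $v=1$. At the solution $(s,0)$, the Jacobian has the singular value $|s|$. At $(s,s)$, we have $\|F\|=\rho^2$. Thus Lemma 1 and the error bound in Corollary 1 can fail when $\gamma(1+v)=1$.

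Since $J(0)=0$, this example also shows that a Hölderian error bound does not by itself imply the constant rank used in [6]. When $\gamma(1+v)>1$, the rank is indeed constant on $X^*$ near $x^*$, by Lemma 1 and the continuity of singular values.

## 5. Conclusions

Under the assumptions of Han and Rui, their convergence orders follow from the minimizing property of the LM step, a lower bound on nonzero singular values, and a resolvent identity. The singular value bound is needed only in the superlinear case, where $\gamma(1+v)>1$. Under that inequality the Hölderian error bound implies the ordinary local error bound, and the orders improve to those for $\gamma=1$.
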